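\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\rot}{\operatorname{\mathbf{rot}}}
\newcommand{\curl}{\operatorname{\mathbf{curl}}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\begin{document}
\title{\textbf{Polynomial Cost of Fast Interior Controls for 2-D Navier--Stokes Equations with the Zero-Vorticity Slip Condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Navier--Stokes equations in a smooth, bounded, simply connected planar domain, with zero normal velocity and zero vorticity on the wall. The force acts in an arbitrary open subset, possibly far from the wall. For the Stokes equations, stopping the fluid in time $T$ costs in general at least $e^{c/T}$. We prove that for the nonlinear equations the cost is polynomial in $1/T$ and in the initial energy. If the wall contains a line segment and the datum is in $H^1$, the cost is $O(T^{-2}|\log T|^6)$. When the force and its curl are measured in $L^\infty$, the exponent $2$ is optimal, and some loss with respect to $T^{-2}$ is unavoidable. The main tool for the sharp exponent is an observability estimate for a transport--diffusion equation whose flow has trapped trajectories. As applications, minimal times decay like a power of the control bound, and minimal time controls need not be unique.
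\end{abstract}

\noindent\textbf{Keywords.} Navier--Stokes equations, cost of controllability, observability estimate, return method, minimal time control\\

\noindent\textbf{AMS Subject Classifications.} 93B05, 93B07, 35Q30, 49J20

\section{Introduction and Main Results}

Throughout, $\Omega\subset\mathbb{R}^2$ is a bounded, simply connected domain of class $C^\infty$ with outward normal $\mathbf n$, and $\omega\subset\Omega$ is open and nonempty. We study the system
\begin{equation}\label{NS}
\begin{cases}
\uu_t-\Delta\uu+(\uu\cdot\nabla)\uu+\nabla\pi=\ff,\quad \nabla\cdot\uu=0&\text{in }\Omega\times(0,T),\\
\rot\uu=0,\quad \uu\cdot\mathbf n=0&\text{on }\p\Omega\times(0,T),\\
\uu(0)=\uu_0&\text{in }\Omega,
\end{cases}
\end{equation}
where the control $\ff$ vanishes outside $\omega$. We ask how large $\ff$ has to be in order that $\uu(T)=0$, when $T$ is small.

For the Stokes equations with this boundary condition, Liu and Zhang \cite{LZ} proved a H\"older-type unique continuation estimate. Following Phung and Wang \cite{PW}, they deduced null controllability and the uniqueness of minimal time controls. In the linear setting the cost is exponentially large in $1/T$, as it is for the heat equation (see \cite{Mi} and Proposition \ref{stokes} below). J.-L. Lions \cite{Li97} suggested that more turbulent systems should be cheaper to control.

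Global controllability of the nonlinear equations rests on Coron's return method \cite{Co}. Exact results were obtained on closed surfaces in \cite{CF}, in a rectangle with slip walls in \cite{Ch}, and for general Navier conditions in \cite{CMS}, where the control meets every boundary component. Recently, no-slip walls and arbitrary interior control sets were treated in \cite{HLZ,LLWZ}. The main theorems of these papers give no rate for the growth of the control as $T\to0$.

By scaling, small time corresponds to small viscosity. Controls that stay bounded as the viscosity vanishes are known for the Burgers equation \cite{GG}, and for transport--diffusion equations when all trajectories pass through the control region and the time is long enough \cite{CG,GL}. That geometry would suggest the cost $T^{-2}$ for \eqref{NS}. It is not available when $\overline\omega\subset\Omega$: particles on the wall never reach $\omega$, and without viscosity the circulation along the wall is conserved. Thus the limiting Euler system is not null controllable. Even for a linear equation with a drift tangent to the wall, the behavior of the cost is mentioned as an open problem in \cite{EBBM}.

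This paper shows that the cost is nevertheless polynomial, and finds its exponent in a class of domains. We write $\curl\psi=(\p_2\psi,-\p_1\psi)$ and $\rot\uu=\p_1u_2-\p_2u_1$. The spaces $L^2_\sigma(\Omega)$ and $H^1_\sigma(\Omega)$ consist of divergence-free fields tangent to $\p\Omega$, and $\|\cdot\|_s$ is the norm of $L^s(\Omega)$. Positive constants $c,C,N$ depend only on $\Omega$ and $\omega$ unless otherwise indicated. Define
$$
M_T(\uu_0)=\inf\|\ff\|_{L^\infty(0,T;L^2(\Omega))},\qquad
M_T^*(\uu_0)=\inf\big(\|\ff\|_{L^\infty}+\|\rot\ff\|_{L^\infty}\big).
$$
The infima are over the controls for which $\uu(T)=0$, and the last two norms are taken on $\Omega\times(0,T)$. Clearly $M_T\leq|\omega|^{1/2}M_T^*$.

\begin{theorem}\label{main}
$(i)$ For each $\delta>0$ there is $N=N(\Omega,\omega,\delta)$ such that, for all $\uu_0\in L^2_\sigma(\Omega)$ and $0<T\leq1$,
$$
M_T^*(\uu_0)\leq N\left(\frac{(1+\|\uu_0\|_2)^2}{T}\right)^{4+\delta}.
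$$
$(ii)$ Suppose that $\p\Omega$ contains a line segment. There is $N=N(\Omega,\omega)$ such that, for $\uu_0\in H^1_\sigma(\Omega)$ and $0<T\leq T_0(\Omega,\omega,\|\uu_0\|_{H^1})$,
$$
M_T^*(\uu_0)\leq N\,T^{-2}|\log T|^6 .
$$
$(iii)$ Let $\uu_0\in L^2_\sigma(\Omega)$ with $\rot\uu_0\not\equiv0$ in $\Omega\setminus\overline\omega$. Then
$$\liminf_{T\to0}T^{3/2}M_T(\uu_0)>0.$$
If moreover $\rot\uu_0\in C(\overline\Omega)$, then $\liminf_{T\to0}T^2M_T^*(\uu_0)>0$. If in addition $\overline\omega\subset\Omega$ and the support of $\rot\uu_0$ meets $\p\Omega$, then $T^2M_T^*(\uu_0)\to\infty$.
\end{theorem}

Part $(ii)$ relies on the next estimate. In Section 2 we construct an open set $\omega_1\Subset\omega$ and smooth divergence-free fields $\bb_1,\bb_2$, tangent to $\p\Omega$ and irrotational outside $\omega_1$. A drift $\BB=a_1(t)\bb_1+a_2(t)\bb_2$ is called \emph{$A$-admissible} if $|a_j|\leq A$ and $|a_j'|\leq A^2$. For a solution of
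\begin{equation}\label{adj}
\eta_t+\BB\cdot\nabla\eta+\Delta\eta=0\ \text{ in }\Omega\times(0,l),\qquad\eta=0\ \text{ on }\p\Omega\times(0,l),
\end{equation}
let $\bar\eta(t)$ be the mean of $\eta(t)$ over $\omega_1$, and put $I(\eta)=\int_0^l\int_{\omega_1}|\eta-\bar\eta|$.

\begin{theorem}\label{obs}
Suppose that $\p\Omega$ contains a line segment. There is $N\geq 2$ such that for every $A\geq N$ one can find $l\leq NA^{-1}\log A$ and an $A$-admissible drift, with $\BB(0)=\BB(l)=A\bb_1$, for which all solutions of \eqref{adj} satisfy
\begin{equation}\label{obsineq}
\|\eta(0)\|_2\leq A^Ne^{-K}\|\eta(l)\|_2+A^{NK}I(\eta),\qquad 1\leq K\leq\frac{A}{N\log A}.
\end{equation}
\end{theorem}

This is an estimate of the type in \cite{LZ}, in which the constant $e^{N/l}$ has become a power of $A$. The upper bounds are proved in three steps. $(a)$ We drive a dipole flow of amplitude $A$. A feedback collects the vorticity that enters $\omega$ and sends it to the wall in a thin jet. This gives decay at the rate $A/\log A$. $(b)$ For part $(ii)$, repeated use of \eqref{obsineq} makes the decay superexponential. $(c)$ Once the state has size $e^{-C/T}$, the estimate of \cite{LZ} brings it to zero.

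We add three remarks.
\begin{itemize}
\item Under the assumptions of $(ii)$ and of the second assertion of $(iii)$, $M_T^*=T^{-2+o(1)}$. For $M_T$ we only place the exponent between $3/2$ and $2$.
\item The line segment may be arbitrarily short and far from $\omega$. It is used once, for an odd reflection in Lemma \ref{strip}. We do not know whether $(ii)$ holds without it.
\item The boundary condition matters, because potential flows satisfy it exactly. General Navier conditions and no-slip walls are not covered.
\end{itemize}

Section 2 contains the preliminaries. Theorems \ref{obs} and \ref{main} are proved in Sections 3 and 4 respectively. Section 5 treats minimal time controls, and the Appendix proves two auxiliary lemmas.

\section{Some Preliminaries}

We use the following classical facts. For $\uu_0\in L^2_\sigma(\Omega)$ and $\ff\in L^2(\Omega\times(0,T))$, system \eqref{NS} has a unique weak solution, and
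$$\frac{d}{dt}\|\uu\|_2^2+2\|\rot\uu\|_2^2=2(\ff,\uu)$$
(see \cite[Chapter 1]{Li69}). Set $\K=\curl(-\Delta_D)^{-1}$, where $\Delta_D$ is the Dirichlet Laplacian. Since $\Omega$ is simply connected, $\uu=\K\xi$ with $\xi=\rot\uu$. For $H^1$ data and bounded $\rot\ff$, \eqref{NS} is equivalent to
\begin{equation}\label{vort}
\xi_t+\K\xi\cdot\nabla\xi-\Delta\xi=\rot\ff,\qquad\xi|_{\p\Omega}=0.
\end{equation}
The kernel of $\K$ is $O(|x-y|^{-1})$, so that
\begin{equation}\label{BS}
\|\K\xi\|_\infty\leq C\|\xi\|_1^{1/2}\|\xi\|_\infty^{1/2}.
\end{equation}
For the homogeneous Dirichlet heat equation with a divergence-free drift, all $L^s$ norms are nonincreasing, and Nash's argument \cite{Na} gives
\begin{equation}\label{nash}
\|\xi(t)\|_\infty\leq Ct^{-1/2}\|\xi(0)\|_2
\end{equation}
with $C$ independent of the drift.

For the upper bounds we may assume that $\omega$ is a disc with center $x_0$ and closure in $\Omega$. Given $P\in\p\Omega$, let $F=re^{i\varphi}$ be the conformal map of $\Omega$ onto the unit disc with $F(x_0)=0$ and $F(P)=-1$. It is a smooth diffeomorphism up to the boundary, and $r$ does not depend on $P$. Fix $r_0$ such that $\omega_1:=\{r<7r_0\}\Subset\omega$. Let $\kappa$ be smooth, zero near $x_0$, and one on $\{r\geq r_0\}$. The \emph{dipole flow} attached to $P$ is
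$$
\bb=\curl(\kappa\psi),\qquad\text{where}\quad W=\theta+i\psi=F+1/F .
$$
We also define, on $\overline\Omega\setminus\{x_0\}$,
\begin{gather*}
p=(r+r^{-1}+2)(1+\cos\varphi),\qquad q=(r+r^{-1}+2)(1-\cos\varphi),\\
\tilde p=(r+r^{-1}-2)(1+\cos\varphi),\qquad \rho_\pm=\frac{|F'|^2|1\mp F|^2}{2r^3}.
\end{gather*}

\begin{lemma}\label{dipole}
The field $\bb$ is tangent to $\p\Omega$, and $\rot\bb\in C_c^\infty(\omega_1)$ has integral zero. On $\{r\geq r_0\}$ we have $\bb=\nabla\theta$, $\rho_++\rho_-\geq c$, and
\begin{align*}
\bb\cdot\nabla p&=2\rho_+p,&|\nabla p|^2&=4\rho_+p,&\Delta p&=2\rho_+,\\
\bb\cdot\nabla q&=-2\rho_-q,&|\nabla q|^2&=4\rho_-q,&\Delta q&=2\rho_-,\\
\bb\cdot\nabla\tilde p&=2\rho_-\tilde p,&|\nabla\tilde p|^2&=4\rho_-\tilde p,&\Delta\tilde p&=2\rho_- .
\end{align*}
\end{lemma}

\begin{proof}
The function $\psi$ is harmonic off $x_0$ and vanishes on $\p\Omega$. The Cauchy--Riemann equations give $\curl\psi=\nabla\theta$, so $\int\rot\bb=\oint_{\p\Omega}d\theta=0$. Let $z_\pm=\sqrt2(F^{1/2}\pm F^{-1/2})$, which is locally holomorphic. Then $z_\pm^2=2(W\pm2)$ and $|z_\pm'|^2=\rho_\pm$. In the coordinates $z_\pm=x+iy$,
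\begin{equation}\label{conf}
\bb\cdot\nabla=\rho_\pm(x\p_x-y\p_y),\qquad\Delta=\rho_\pm(\p_x^2+\p_y^2).
\end{equation}
The identities follow, since $p=(\operatorname{Re}z_+)^2$, $q=(\operatorname{Im}z_-)^2$ and $\tilde p=(\operatorname{Re}z_-)^2$.
\end{proof}

Thus the fluid arrives at the wall along the curve $\{p=0\}$, which ends at $P$, and leaves it along $\{q=0\}$. We let $\bb_1,\bb_2$ be the dipole flows attached to two distinct points $P_1,P_2$, with associated functions $p_j,q_j$. If $\p\Omega$ contains a line segment, both points are chosen in its interior. The two angles $\varphi$ differ by a nonzero constant modulo $2\pi$, hence
\begin{equation}\label{sep}
q_1+q_2\geq c .
\end{equation}

A \emph{source} is a bounded function $h$ that vanishes outside $\omega_1$ and has zero spatial integral for a.e. $t$. We shall control the equation
\begin{equation}\label{zeta}
\zeta_t+(\BB+\K\zeta)\cdot\nabla\zeta-\Delta\zeta=h,\qquad\zeta|_{\p\Omega}=0 .
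\end{equation}

\begin{lemma}\label{force}
Let $A\geq1$, let $\BB$ be $A$-admissible, and let $\zeta$ solve \eqref{zeta} with a source $h$. If $|\zeta|\leq A$ and $|h|\leq A^2$, then $\uu=\BB+\K\zeta$ solves the equations \eqref{NS} with a control satisfying $|\ff|+|\rot\ff|\leq CA^2$.
\end{lemma}

\begin{proof}
We have $\uu=\K\xi$ with $\xi=\rot\BB+\zeta$. This function solves \eqref{vort} with right-hand side
$$\tilde h=h+(\p_t+\uu\cdot\nabla-\Delta)\rot\BB .$$
By Lemma \ref{dipole} and \eqref{BS}, $\tilde h$ is a source bounded by $CA^2$. The Bogovskii operator gives $\mathbf v\in W^{1,4}_0(\omega)\subset L^\infty(\omega)$ with $\nabla\cdot\mathbf v=\tilde h$ and norm at most $CA^2$. Take $\ff=(-v_2,v_1)$.
\end{proof}

The next two lemmas are instances of duality and time iteration (see \cite{Ma} for a survey). They are proved in the Appendix.

\begin{lemma}\label{step}
Let $l\leq1$, $\Lambda\geq1$, and let $\BB$ be an admissible drift such that
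$$\|\eta(0)\|_2\leq\mu\|\eta(l)\|_2+\Lambda I(\eta)$$
for all solutions of \eqref{adj}. If $\|\zeta(0)\|_2\leq\delta$, there is a source with $|h|\leq2\Lambda\delta$ for which the solution of \eqref{zeta} satisfies $\|\zeta(l)\|_2\leq\mu\delta+C\Lambda^2\delta^2$. The constant $C$ does not depend on $\BB$.
\end{lemma}

\begin{lemma}\label{local}
Let $\BB=0$. There is $N$ such that, if $\lambda\geq N$ and $\|\zeta(0)\|_2\leq e^{-\lambda}$, some source with $|h|\leq1$ drives the solution of \eqref{zeta} to zero in a time at most $N/\lambda$.
\end{lemma}

\section{Observability Estimates for a Strong Drift}

We first show that, after a logarithmic time, solutions are analytic along the curve issuing from a hyperbolic point, uniformly in the diffusivity. Smoothing along expanding directions is a familiar principle in hyperbolic dynamics, and logarithmic losses due to hyperbolic trapping occur in control theory in \cite{BZ}. Our proof uses Bernstein's method with anisotropic weights.

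\begin{lemma}\label{bern}
Let $Y,d_0>0$. Let $g$, $\beta$, $V_0$ be real analytic near $Q_0=\{|x|\leq d_0,\ |y|\leq Y+d_0\}$, with $g$ a positive definite matrix, and set
$$
\LL=\p_t-\e\,g:\nabla^2-V\cdot\nabla,\qquad V=(1+x\beta)(x,-y)+\e V_0 .
$$
There is $C$, depending only on $Y,d_0,g,\beta,V_0$, with the following property. Suppose that $\eta$ is smooth, $\LL\eta=0$ and $|\eta|\leq1$ on $[0,t_0]\times Q_0$, where $t_0\geq1+|\log\e|$. Then, for every integer $1\leq m\leq1/(C\e)$,
$$
|\p_y^m\eta(t_0,x,y)|\leq(Cm)^m\qquad\text{for }|x|\leq\sqrt{\e m},\ |y|\leq Y .
$$
\end{lemma}

\begin{proof}
We use large constants $L,\Lambda,R\geq4$ and a small $d\leq\min(d_0,1/(4L))$, and assume $\Lambda\e m\leq d^2$. Until the last line, $c$ and $C$ are independent of these parameters, while $C_d$ may depend on $d$.

\emph{Step 1: the weights.} On $[0,t_0]\times Q$, with $Q=\{|x|\leq d,\ |y|\leq Y+d\}$, define
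$$
s=\big(x^2+\Lambda\e m+d^2e^{-t}+(|y|-Y)_+^3\big)^{1/2},\qquad\ell=se^{-Ls}.
$$
Then $s\leq2d$, $s/2\leq\ell\leq s$, $|\nabla s|\leq C$ and $|\nabla^2s|\leq C/s$. For small $d$, the second component of $V$ has the sign of $-y$ where $|y|\geq Y$. Hence
$$s(\p_t-V\cdot\nabla)s\geq-x^2-d^2e^{-t}-Cs^3\geq-s^2+\Lambda\e m-Cs^3 .$$
The function $\log\ell$ is concave in $s$, with derivative $(1-Ls)/s\in[1/(2s),1/s]$. Therefore
\begin{equation}\label{logl}
\LL\log\ell\geq-1+(L-C)s+(\Lambda/2-C)\e m/s^2 .
\end{equation}

Choose a smooth cutoff $\phi\leq1$, positive inside the cylinder and zero on its parabolic boundary, with derivatives bounded by $C_d$. We require $\phi=1$ on the set $\{t\geq1,\ |x|\leq d/2,\ |y|\leq Y+d/2\}$. Outside this set, $s\geq1/C_d$. For a multi-index $\alpha=(k,n)$ put
$$
D=R\sqrt{m/\e},\qquad w_\alpha=(\phi/D)^{k+n}\ell^{-n},\qquad U_\alpha=w_\alpha\,\p_x^k\p_y^n\eta .
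$$
For $\alpha\neq0$, let $H_\alpha=\sqrt m\,|U_\alpha|/\phi$ if $k\geq1$, and $H_\alpha=\sqrt m\,s|U_\alpha|/\phi$ if $k=0$. We claim that $E=\sum_{|\alpha|\leq m}U_\alpha^2$ satisfies $\LL E\leq0$.

\emph{Step 2: the main terms.} Write $\LL\p^\alpha\eta=(k-n)\p^\alpha\eta+\mathcal R_\alpha$. The product rule and Young's inequality give
\begin{align*}
\LL(U_\alpha^2)\leq{}&-c\e w_\alpha^2|\nabla\p^\alpha\eta|^2+2w_\alpha|\mathcal R_\alpha U_\alpha|\\
&+\big(2k-2n+2\LL\log w_\alpha+C\e|\nabla\log w_\alpha|^2\big)U_\alpha^2 .
\end{align*}
Note that
$$\e w_\alpha^2|\nabla\p^\alpha\eta|^2=R^2m\phi^{-2}\big(U_{\alpha+(1,0)}^2+\ell^2U_{\alpha+(0,1)}^2\big).$$
For $\alpha\ne0$, the term $2kU_\alpha^2$ and the terms with derivatives of $\phi$ are at most $C_dH_\alpha^2$; for $\alpha=0$ they are absent. Using \eqref{logl} and summing, we get
\begin{equation}\label{LE}
\LL E\leq-(cR^2-C_d)S_0-(2L-C)S_1-(\Lambda-C)S_2+2\sum_{|\alpha|\leq m}w_\alpha|\mathcal R_\alpha U_\alpha|,
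\end{equation}
where
$$
S_0=\sum_{1\leq|\alpha|\leq m+1}H_\alpha^2,\qquad S_1=s\sum_{|\alpha|\leq m}nU_\alpha^2,\qquad S_2=\frac{\e m}{s^2}\sum_{|\alpha|\leq m}nU_\alpha^2 .
$$

\emph{Step 3: the commutators.} Write $\e g:\nabla^2+(V-(x,-y))\cdot\nabla=\sum_{|\nu|=1,2}a_\nu\p^\nu$. Then $\mathcal R_\alpha$ is the sum of the terms
$$\binom\alpha\gamma\p^\gamma a_\nu\,\p^{\alpha'}\eta,\qquad 0\neq\gamma=(i,j)\leq\alpha,\quad\alpha'=\alpha-\gamma+\nu .$$
By analyticity, $\binom\alpha\gamma|\p^\gamma a_\nu|\leq C^{|\gamma|}k^in^je_{\gamma\nu}$. Here $e_{\gamma\nu}=\e$ if $|\nu|=2$. For $|\nu|=1$ we take $e_{\gamma\nu}=1$ if $i\geq1$; if $i=0$ we may take $s^2$ for $\nu=(1,0)$ and $s$ for $\nu=(0,1)$. Such a term contributes to $w_\alpha|\mathcal R_\alpha U_\alpha|$ at most
$$
C^{|\gamma|}\Big(\frac{k\phi}D\Big)^i\Big(\frac{n\phi}{D\ell}\Big)^je_{\gamma\nu}\Big(\frac D\phi\Big)^{|\nu|}\ell^{\nu_2}|U_{\alpha'}U_\alpha| .
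$$
Both $k\phi/D$ and $n\phi/(D\ell)$ are at most $2/R$. Keep one factor $k\phi/D$ if $i\geq1$, and one factor $n\phi/(D\ell)$ otherwise. Since $\sqrt m\,\ell^{\nu_2}|U_{\alpha'}|/\phi\leq H_{\alpha'}$, for large $R$ the contribution is at most $C4^{-|\gamma|}$ times
$$
\begin{array}{ll}
RH_{\alpha'}H_\alpha&\text{if }i\geq1,\\[2pt]
RH_{\alpha'}\,n\sqrt\e\,|U_\alpha|/s&\text{if }i=0,\ |\nu|=2,\\[2pt]
H_{\alpha'}H_\alpha&\text{if }i=0,\ \nu=(1,0),\\[2pt]
ns|U_{\alpha'}U_\alpha|&\text{if }i=0,\ \nu=(0,1).
\end{array}
$$
In the last case $\alpha'=(k,n')$, with $n'=n-j+1$ and $n'\leq n\leq jn'$. For fixed $\gamma$ and $\nu$, the map $\alpha\mapsto\alpha'$ is injective. Hence, for any $\delta\in(0,1)$, the last sum in \eqref{LE} is at most
$$C(R+\delta R^2)S_0+CS_1+C\delta^{-1}S_2 .$$
Choosing $\delta$, $\Lambda$, $L$, $d$, $R$ in this order, we obtain $\LL E\leq0$.

On the parabolic boundary $E=\eta^2\leq1$, so $E\leq1$ everywhere. At the points in the statement, $\phi=1$ and $s^2\leq(\Lambda+2)\e m$. Thus $|\p_y^m\eta|\leq(Ds)^m\leq(Cm)^m$.
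\end{proof}

This lemma lets smallness travel from $\omega$ to the wall.

\begin{lemma}\label{strip}
Let $\bb$ be the dipole flow attached to an interior point $P$ of a line segment in $\p\Omega$, and let $C_0>0$. There is $C\geq2$, depending also on $C_0$, with the following property. Suppose that $\tau\geq C|\log\e|$ and
$$\eta_t+\bb\cdot\nabla\eta+\e\Delta\eta=0,\quad|\eta|\leq1\ \text{ in }\Omega\times[0,\tau],\qquad\eta|_{\p\Omega}=0.$$
Then for every integer $1\leq n\leq1/(C\e)$,
$$
|\eta(0)|\leq Ce^{-n}+e^{Cn}\sup_{r\leq3r_0}|\nabla\eta(0)|\qquad\text{on }\ \Sigma=\{r\geq3r_0,\ p\leq C_0\e n\}.
$$
\end{lemma}

\begin{proof}
A branch of $z_+=x+iy$ maps a neighborhood in $\overline\Omega$ of the arc $\{p=0,\ r\geq2r_0\}$ onto a neighborhood in $\{y\geq0\}$ of a segment of the $y$-axis. The wall corresponds to $y=0$. Because the wall is straight near $P$, Schwarz reflection shows that $\rho_+$ is analytic and even in $y$ near the origin. Its even extension is therefore analytic near the doubled segment. Extend $\eta$ as an odd function of $y$, and set $\rho=\rho_+/\rho_+(0,0)$. After reversing time and multiplying it by $\rho_+(0,0)$, \eqref{conf} gives
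$$\eta_t=\rho\,(\e\Delta\eta+x\eta_x-y\eta_y).$$
Make the analytic change of variables
$$
(x,y)\mapsto\big(x\,\mu(y),\,y/\mu(y)\big),\qquad\log\mu(y)=\int_0^y\Big(1-\frac1{\rho(0,y')}\Big)\frac{dy'}{y'} .
$$
It is invertible, as $(y/\mu)'=1/(\mu\rho(0,y))>0$. In the new variables the field $\rho(x\p_x-y\p_y)$ is $x\p_x-y\p_y$ multiplied by $\rho/\rho|_{x=0}$, a factor of the form $1+x\beta$. So Lemma \ref{bern} applies, with $Y$ corresponding to $r=2r_0$.

A point of $\Sigma$ lies on a segment $\{x\}\times[0,Y]$ with $x^2\leq C\e n$. On this segment, $v=\p_y\eta$ at the original time $0$ satisfies
$$|v^{(m)}|\leq(C(m+1))^{m+1}\qquad\text{for }C_1n\leq m\leq c/\e,$$
where $C_1\geq10$ is a fixed integer. Divide $[0,Y]$ into $J+1$ equal intervals $I_0,\dots,I_J$, numbered from the top. For large fixed $J$, the interval $I_0$ lies in $\{r\leq3r_0\}$. On $I_{j-1}\cup I_j$, $v$ differs from a Taylor polynomial of degree $m-1$ by at most $(C/J)^m$. By Chebyshev's inequality, the supremum of this polynomial on $I_j$ is at most $6^m$ times its supremum on $I_{j-1}$. Thus, for $J$ large enough,
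$$\sup_{I_j}|v|\leq6^m\sup_{I_{j-1}}|v|+e^{-m}.$$
Use this with $m=m_j=3^{J-j}C_1n$. The error of step $j$ is later multiplied by at most $6^{m_j/2}\leq e^{0.9m_j}$. Hence $\sup|v|\leq e^{Cn}\sup_{I_0}|v|+Je^{-n}$. Since $\eta=0$ at $y=0$, integration in $y$ finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{obs}]
Put $\e=1/A$, multiply time by $A$ and divide the drift by $A$. The equation becomes $\eta_t+\BB\cdot\nabla\eta+\e\Delta\eta=0$. Let $\tau=N_0\log A$ with $N_0$ large. We take $\BB$ piecewise linear in time, with the values
$$
\begin{array}{c|ccccccccc}
t&0&\tau&\tau+1&\tau+2&2\tau+2&2\tau+3&2\tau+4&3\tau+4&3\tau+6\\\hline
\BB&\bb_1&\bb_1&0&-\bb_2&-\bb_2&0&\bb_2&\bb_2&\bb_1
\end{array}
$$
Set $t_1=\tau+1$, $t_2=2\tau+3$, $t_3=2\tau+4$ and $t_4=3\tau+6$. Normalize $\eta$ so that $\sup|\eta|=1$ on $\Omega\times[0,t_4-1]$. Let $O$ be the supremum of $|\nabla\eta|+|\nabla^2\eta|$ on $\{r\leq3r_0\}\times[0,t_3]$. Fix an integer $n$ with $C\tau\leq n\leq c/\e$, and put $\sigma=\e n$.

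\emph{Step 1: where $\eta$ is small.} Let $C_0\geq20$ be the constant found in Step 2. We claim that
\begin{equation}\label{small}
|\eta|\leq Ce^{-n}+e^{Cn}O
\end{equation}
on each of the sets
\begin{gather*}
\{t=0,\ r\geq3r_0,\ p_1\leq C_0\sigma\},\qquad\{t=t_3,\ r\geq3r_0,\ p_2\leq C_0\sigma\},\\
\{0\leq t\leq t_3,\ r\leq3r_0\}.
\end{gather*}
For the first two this is Lemma \ref{strip}. The third set meets the first, and on it $|\nabla\eta|+|\eta_t|\leq CO$ by the equation. So the oscillation of $\eta$ there is at most $C\tau O$, and the claim follows.

\emph{Step 2: most paths reach these sets or the wall.} Take $x\in\Omega$ with $r(x)>3r_0$ and $p_1(x)>20\sigma$. Let $X_t$ be the diffusion starting at $x$ with generator $\BB\cdot\nabla+\e\Delta$. Stop it at $t^*$, the minimum of $t_3$ and the exit time from $\Omega\cap\{r>3r_0\}$. For $f\in\{p_1,q_1,p_2,q_2\}$, It\^o's formula gives
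$$
\log(f(X_t)+\sigma)=\log(f(x)+\sigma)+\int_0^t\frac{\BB\cdot\nabla f}{f+\sigma}\,dt'+\mathcal E_f(t).
$$
By Lemma \ref{dipole}, $\mathcal E_f$ is the sum of a term bounded by $C\tau/n\leq1/2$ and a martingale with quadratic variation at most $C\tau/n$. By the exponential martingale inequality, outside an event of probability $8e^{-cn/\tau}$ all four processes satisfy $|\mathcal E_f|\leq1$ on $[0,t^*]$. Consider such a path with $t^*=t_3$.

On $[0,t_1]$ the drift is a nonnegative multiple of $\bb_1$. Hence, over any subinterval, $\log(p_1+\sigma)$ cannot fall and $\log(q_1+\sigma)$ cannot rise by more than $2$. In particular $p_1\geq\sigma$ throughout. If also $q_1\geq\sigma$ on $[0,\tau]$, then $\log\frac{p_1+\sigma}{q_1+\sigma}$ increases by at least
$$\int_0^\tau(\rho_++\rho_-)\,dt-4\geq c\tau-4 .$$
This is impossible for large $N_0$, because that logarithm is $O(\log A)$. So $q_1<\sigma$ at some time, and then $q_1(X_{t_1})\leq2e^2\sigma$.

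Since $\sigma$ is small, \eqref{sep} gives $q_2(X_{t_1})>20\sigma$. On $[t_1,t_2]$ the drift is a nonnegative multiple of $-\bb_2$. The same argument, with $(q_2,p_2)$ in place of $(p_1,q_1)$, gives $p_2(X_{t_2})\leq2e^2\sigma$. As $t_3-t_2=1$, we conclude that $p_2(X_{t_3})\leq C_0\sigma$.

\emph{Step 3: conclusion.} We have $\eta(0,x)=\mathbb E\,\eta(t^*,X_{t^*})$, and $\eta$ vanishes on the wall. Together with \eqref{small}, which also covers the remaining points $x$, this yields
$$\|\eta(0)\|_\infty\leq Ce^{-cn/\tau}+e^{Cn}O .$$
By interior parabolic estimates, $\eta_t$ and the spatial derivatives of $\eta$ up to order four are at most $A^C$ on $\omega_1\times[0,t_3]$. Interpolating between the $L^1$ and Lipschitz norms in three variables gives $|\eta-\bar\eta|\leq A^CI(\eta)^{1/4}$ there. A second interpolation, in space, gives $O\leq A^CI(\eta)^{1/8}$.

Now take $n=\lceil C'K\tau\rceil$ with $C'$ large; this is allowed in the range of \eqref{obsineq} if $N$ is large. By Young's inequality,
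$$\|\eta(0)\|_\infty\leq Ce^{-K}+A^{CK}I(\eta).$$
Finally, \eqref{nash} bounds the normalizing factor by $CA^{1/2}\|\eta(t_4)\|_2$. Returning to the original time gives \eqref{obsineq} with $l=t_4/A$.
\end{proof}

\section{Estimates of the Cost}

\subsection{A Feedback that Sends Vorticity to the Wall}

A source has integral zero, so it can move vorticity but cannot remove its total. Only the wall can do that. The following feedback makes use of this, and needs no line segment.

\begin{prop}\label{feedback}
Let $A$ be large, $\BB=A\bb_1$ and $R_A=A^{1/4}(\log A)^{-2}$. If $\|\zeta(0)\|_1\leq R_A$ and $\|\zeta(0)\|_\infty\leq\sqrt A\,R_A$, there is a source with $|h|\leq A^2$ such that the solution of \eqref{zeta} satisfies, for all $t\geq0$,
$$\|\zeta(t)\|_\infty\leq A^{3/4},\qquad\|\zeta(t)\|_2\leq A\,e^{-cAt/\log A}.$$
\end{prop}

\begin{proof}
We drop the index $1$ and put $\e=1/A$, $\mathcal G=\bb\cdot\nabla+\e\Delta$. Let $0\leq\chi\leq1$ be smooth, equal to one on $\{r\leq2r_0\}$ and supported in $\{r<3r_0\}$. Set $\theta_j=-jr_0-(jr_0)^{-1}$ and
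$$\Pi=\{\theta_5\leq\theta\leq\theta_6,\ |\psi|\leq\sqrt\e/2\}.$$
For large $A$ we have $\Pi\subset\omega_1$ and $|\Pi|\geq c\sqrt\e$. We use the source
$$h=-A\chi\zeta+A\frac{\mathbf 1_\Pi}{|\Pi|}\int_\Omega\chi\zeta .$$
It is a bounded linear function of $\zeta$ in $L^2$ and in $L^\infty$, so the closed-loop equation is globally well posed.

\emph{Step 1: an escape function.} By Lemma \ref{dipole}, on $\{r\geq r_0\}$,
$$\mathcal G\log(p+\e)=2\rho_+-\frac{4\rho_+\e p}{(p+\e)^2}\geq\rho_+,$$
and likewise $\mathcal G\log(\tilde p+\e)\geq\rho_-$. Let $G$ be $-\log\big((p+\e)(\tilde p+\e)\big)/\log A$, multiplied by a cutoff that is zero for $r\leq r_0$ and one for $r\geq2r_0$. Then
$$|G|\leq C,\quad|\nabla G|\leq C\sqrt A,\quad\mathcal GG\leq C,\quad\text{and}\quad\mathcal GG\leq-\frac c{\log A}\ \text{ on }\{r\geq2r_0\}.$$

\emph{Step 2: a barrier joining $\Pi$ to the wall.} Choose smooth functions $a,k,m$ of $\theta$ with values in $[0,1]$ as follows. The function $a$ is one for $\theta\leq-1$ and zero for $\theta\geq1$. The function $k$ is supported in $(-2,2)$ and is one on $[-1,1]$. The function $m$ is nondecreasing, zero for $\theta\leq\theta_4$ and one for $\theta\geq\theta_5$. With $\Psi=\psi/\sqrt\e$, put
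$$g=a(\theta)-k(\theta)|\Psi|-\Psi^2,\qquad Z=\tfrac12m(\theta)e^{L(\theta-1)}g_+^3 .$$
Where $|\theta|<2$, $\psi$ vanishes only on the wall. Hence $Z\in C^2(\overline\Omega)$. On $\{g>0\}$,
$$(\p_\theta+\p_\Psi^2)Z\geq\tfrac12me^{L(\theta-1)}g\,(Lg^2-Cg+6g_\Psi^2).$$
If $0<g\leq1/2$, then either $k=1$ or $k|\Psi|+\Psi^2\geq1/2$. In both cases $g_\Psi^2=(k+2|\Psi|)^2\geq1$. So the right-hand side is nonnegative for a fixed large $L$. For large $A$, $Z$ is supported in $\{r>3r_0\}$, where $\mathcal G=|W'|^2(\p_\theta+\p_\Psi^2+\e\p_\theta^2)$. We obtain
$$0\leq Z\leq\tfrac12,\quad|\nabla Z|\leq C\sqrt A,\quad\mathcal GZ\geq-C\e,\quad\chi Z=0,\quad Z\geq c\ \text{ on }\Pi .$$

\emph{Step 3: decay.} Let $\Phi=1-Z+\gamma G$, and let $\Phi_\Pi$ be its mean over $\Pi$. For a small fixed $\gamma>0$, we have $1/4\leq\Phi\leq2$, and $\Phi-\Phi_\Pi\geq c$ on the support of $\chi$ with $c$ independent of $\gamma$. Steps 1 and 2 then give, for small $\gamma$ and large $A$,
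$$\mathcal G\Phi-\chi(\Phi-\Phi_\Pi)\leq-c/\log A\quad\text{in }\Omega .$$
By Kato's inequality and the Dirichlet condition,
\begin{align*}
\frac d{dt}\int\Phi|\zeta|&\leq\int\Big(A\mathcal G\Phi-A\chi(\Phi-\Phi_\Pi)+\K\zeta\cdot\nabla\Phi\Big)|\zeta|\\
&\leq\Big(-\frac{cA}{\log A}+C\sqrt A\,\|\K\zeta\|_\infty\Big)\|\zeta\|_1 .
\end{align*}
As long as $\|\K\zeta\|_\infty\leq c'\sqrt A/\log A$, with $c'$ small, we get $\|\zeta(t)\|_1\leq8R_Ae^{-cAt/\log A}$. The maximum principle then gives
$$\|\zeta(t)\|_\infty\leq\sqrt A\,R_A+CA^{3/2}\int_0^t\|\zeta\|_1\leq C\sqrt A\,R_A\log A .$$
By \eqref{BS}, $\|\K\zeta\|_\infty\leq C\sqrt A(\log A)^{-3/2}$, which improves the assumed bound when $A$ is large. By continuity, these estimates hold for all $t$. They imply the three stated bounds.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}[\bf Proof of the upper bounds]
In both cases we apply no control on $[0,T/4]$. Next we raise $\BB$ linearly from $0$ to $A\bb_1$ in time $1/A$ with $h=0$, and then apply Proposition \ref{feedback}. Before using Lemma \ref{local} we lower $\BB$ to $0$ in the same way. No $L^s$ norm of $\zeta$ increases during these two ramps. After the feedback, all sources satisfy $|h|\leq1$, so that $|\zeta|\leq A^{3/4}+1$. Lemma \ref{force} thus gives $M_T^*\leq CA^2$, provided zero is reached by time $T$.

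$(i)$ Let $\Lambda=(1+\|\uu_0\|_2)^2/T$. The energy identity and the monotonicity of $\|\xi\|_2$ give $\|\xi(T/8)\|_2\leq C\Lambda^{1/2}$. Hence, by \eqref{nash},
$$\|\xi(T/4)\|_1\leq C\Lambda^{1/2},\qquad\|\xi(T/4)\|_\infty\leq C\Lambda .$$
Take $A=N'\Lambda^{2+\delta/2}$. For large $N'$, Proposition \ref{feedback} applies. After a further time $T/4$,
$$\|\zeta\|_2\leq Ae^{-cAT/\log A}\leq e^{-8N/T},$$
where $N$ is the constant of Lemma \ref{local}. That lemma brings $\zeta$ to zero within time $T/8$.

$(ii)$ Take $A=N'T^{-1}|\log T|^3$. Now $\|\xi(T/4)\|_1\leq C\|\uu_0\|_{H^1}$ and $\|\xi(T/4)\|_\infty\leq C\sqrt A\|\uu_0\|_{H^1}$, so Proposition \ref{feedback} applies for small $T$. Let $N$ be the constant of Theorem \ref{obs}. After a time $CA^{-1}\log^3A$ we have $\|\zeta\|_2\leq e^{-\lambda}$ with $\lambda=32N^2\log^2A$.

Suppose that $\|\zeta\|_2\leq e^{-\lambda}$ with $32N^2\log^2A\leq\lambda\leq A$. Use \eqref{obsineq} with $K=\lambda/(8N\log A)$. Then $A^{NK}=e^{\lambda/8}$ and $A^Ne^{-K}\leq e^{-3K/4}$. Lemma \ref{step} provides a source with $|h|\leq1$ such that, at the end of this round,
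$$\|\zeta\|_2\leq e^{-\lambda-3K/4}+Ce^{-7\lambda/4}\leq e^{-\lambda-K/2}.$$
So each round multiplies $\lambda$ by $1+(16N\log A)^{-1}$. The rounds can be concatenated because $\BB(0)=\BB(l)$. After at most $C\log^2A$ of them, $\|\zeta\|_2\leq e^{-A}$, and Lemma \ref{local} ends the motion in time $C/A$. The total time used after $T/4$ is at most $CA^{-1}\log^3A$. This is less than $T/2$ if $N'$ is large and $T$ is small.
\end{proof}

\begin{proof}[\bf Proof of the lower bounds]
Choose $\phi\in C_c^\infty(\Omega\setminus\overline\omega)$ with $(\uu_0,\curl\phi)\neq0$. Suppose $\uu(T)=0$ and $\|\ff(t)\|_2\leq M$. Then $\|\uu\|_2\leq\|\uu_0\|_2+MT$. Testing \eqref{NS} with $\curl\phi$ gives
$$|(\uu_0,\curl\phi)|\leq C(\phi)\,T\,(1+\|\uu_0\|_2+MT)^2 .$$
This proves the first assertion.

Now let $\xi_0=\rot\uu_0\in C(\overline\Omega)$. Suppose that, along a sequence $T\to0$, there are null controls with $|\rot\ff|\leq\Lambda T^{-2}$. We derive a contradiction for some small $\Lambda>0$, and for every $\Lambda>0$ under the last hypothesis of $(iii)$. Constants may now depend on $\uu_0$ and, where relevant, on $\Lambda$.

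For small $T$ the maximum principle gives $|\xi|\leq2\Lambda/T$. In the time variable $s=t/T$, the velocity $\mathbf v=T\uu$ is therefore bounded and log-Lipschitz, with constants $C(\Omega)\Lambda$. Its flow preserves the wall and is uniformly bi-H\"older \cite{Yu}. We can thus fix $x_1\in\Omega$ with $\xi_0(x_1)\neq0$ whose trajectory $\gamma(s)$, $0\leq s\leq1$, stays at a distance from $\overline\omega\cup\p\Omega$ that is bounded below independently of $T$. In the first case, fix $x_1\notin\overline\omega$ and take $\Lambda$ small. In the second case, take $x_1$ close enough to the wall.

Let $X_s$ start at $\gamma(1)$, with drift $-\mathbf v(1-s)$ and with $\sqrt{2T}$ times a Brownian motion as noise. By Osgood's lemma, for any fixed small $\delta>0$ we have $\sup_s|X_s-\gamma(1-s)|\leq\delta$ outside an event of probability $Ce^{-c/T}$. Choose $\delta$ so that such paths avoid $\overline\omega\cup\p\Omega$ and satisfy $|\xi_0(X_1)-\xi_0(x_1)|\leq|\xi_0(x_1)|/2$. The Feynman--Kac formula for \eqref{vort} gives
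$$|\xi(T,\gamma(1))|\geq\tfrac12|\xi_0(x_1)|-CT^{-1}e^{-c/T}>0$$
for small $T$. This contradicts $\uu(T)=0$.
\end{proof}

\section{Applications}

Fix $\uu_0\in L^2_\sigma(\Omega)$ with $\rot\uu_0\not\equiv0$ in $\Omega\setminus\overline\omega$; constants in this section may depend on it. For $M>0$ consider the minimal time problem for \eqref{NS}:
$$
T_M=\inf\big\{T>0:\ \uu(T)=0\text{ for some control with }\|\ff(t)\|_2\leq M\text{ a.e.}\big\}.
$$
For large $M$ this set is nonempty by Theorem \ref{main}, and the usual compactness argument shows that the infimum is attained.

\subsection{The Size of the Minimal Time}

Inverting the bounds of Theorem \ref{main} gives the following.

\begin{corollary}\label{time}
For every $\delta>0$ and all large $M$, $\,cM^{-2/3}\leq T_M\leq M^{-1/4+\delta}$. If $\p\Omega$ contains a line segment and $\uu_0\in H^1_\sigma(\Omega)$, then $T_M\leq CM^{-1/2}(\log M)^3$ for large $M$.
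\end{corollary}

For the Stokes equations the minimal time is at least $c/\log M$, by a classical argument.

\begin{prop}\label{stokes}
Remove the term $(\uu\cdot\nabla)\uu$ from \eqref{NS}. For small $T$, every control that drives $\uu_0$ to zero in time $T$ satisfies $\|\ff\|_{L^\infty(0,T;L^2(\Omega))}\geq e^{c/T}$.
\end{prop}

\begin{proof}
Take $\phi$ as in the proof of the lower bounds, and solve \eqref{adj} with $\BB=0$, $l=T$ and $\eta(T)=\phi$. Then
$$(\uu_0,\curl\eta(0))=-\int_0^T(\ff,\curl\eta)\,dt.$$
The left side tends to $(\uu_0,\curl\phi)\neq0$ as $T\to0$. The energy estimate with the weight $\exp(c\operatorname{dist}(x,\operatorname{supp}\phi)/T)$, for small $c$, gives $\|\nabla\eta\|_{L^2(\omega\times(0,T))}\leq Ce^{-c'/T}$.
\end{proof}

\subsection{Non-uniqueness of Minimal Time Controls}

For the Stokes equations, the minimal time control is unique \cite{LZ}. This property is lost for the nonlinear equations.

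\begin{corollary}
Let $\omega\Subset\Omega$ be concentric discs, and let $\uu_0$ be as above and invariant under rotations. For all large $M$, no minimal time trajectory is invariant under all rotations, and there are uncountably many minimal time controls.
\end{corollary}

\begin{proof}
An invariant trajectory has a radial stream function. Then $(\uu\cdot\nabla)\uu$ is a gradient, and $\uu$ solves the Stokes equations. If it were optimal, Proposition \ref{stokes} would give $M\geq e^{c/T_M}$, contradicting Corollary \ref{time}. So the rotations that fix a given optimal trajectory form a closed proper subgroup of the circle, which is finite. All rotations of that trajectory are optimal, and distinct trajectories have distinct controls.
\end{proof}

\section{Appendix}

\begin{proof}[\bf Proof of Lemma \ref{step}]
Give $L^2(\Omega)\times L^1(\omega_1\times(0,l))$ the sum norm. By assumption, the functional
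$$\big(\mu\eta(l),\,\Lambda(\eta-\bar\eta)\big)\mapsto(\zeta(0),\eta(0))$$
is well defined on a subspace, with norm at most $\delta$. By the Hahn--Banach theorem it is represented by a pair $(g,h_0)$ with $\|g\|_2\leq\delta$ and $|h_0|\leq\delta$. Take $h=-\Lambda(h_0-\bar h_0)\mathbf 1_{\omega_1}$. Let $z$ solve \eqref{zeta} without the term $\K\zeta\cdot\nabla\zeta$, with this source and with $z(0)=\zeta(0)$. By duality, $z(l)=\mu g$.

The energy estimate bounds $\|z\|_2$, $\|\zeta\|_2$ and $\|\nabla z\|_{L^2(\Omega\times(0,l))}$ by $C\Lambda\delta$. The difference $y=\zeta-z$ solves
$$y_t+(\BB+\K\zeta)\cdot\nabla y-\Delta y=-\nabla\cdot(z\K\zeta),\qquad y(0)=0.$$
Hence $\frac d{dt}\|y\|_2^2\leq\|\K\zeta\|_4^2\|z\|_4^2\leq C\|\zeta\|_2^2\|\nabla z\|_2^2$, and $\|y(l)\|_2\leq C\Lambda^2\delta^2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{local}]
Let $l\leq1$ and $v(t)=\eta(l-t)$. Then $\curl v$ solves the Stokes equations with our boundary condition. By \cite[Theorem 1.1(i)]{LZ}, there is $\alpha\in(0,1)$ such that, for $0<t_1<t_2\leq l$,
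$$
\|\nabla v(t_2)\|_2\leq\big(Ce^{C/(t_2-t_1)}\|\nabla v(t_2)\|_{L^2(\omega_1)}\big)^\alpha\|\nabla v(t_1)\|_2^{1-\alpha}.
$$
Take $t_1=l/4$, and $t_2\in[l/2,l]$ with $\|v(t_2)-\bar v(t_2)\|_{L^1(\omega_1)}\leq2I(\eta)/l$. We use the smoothing bound $\|v(t)\|_{H^2}\leq C\|v(0)\|_2/t$, the Poincar\'e inequality, and the Gagliardo--Nirenberg inequality
$$\|\nabla v\|_{L^2(\omega_1)}\leq C\|v-\bar v\|_{L^1(\omega_1)}^{1/3}\|v\|_{H^2}^{2/3}.$$
With $\beta=\alpha/3$ they give $\|\eta(0)\|_2\leq e^{C_1/l}I(\eta)^\beta\|\eta(l)\|_2^{1-\beta}$. Consequently, for $0<\mu<1$,
$$\|\eta(0)\|_2\leq\mu\|\eta(l)\|_2+(e^{C_1/l}/\mu)^{1/\beta}I(\eta).$$
Choose $\mu=e^{-\beta\lambda/16}$ and $l=16C_1/(\beta\lambda)$. Lemma \ref{step} applies with $\Lambda=e^{\lambda/8}$. For large $\lambda$ it gives $|h|\leq1$ and $\|\zeta(l)\|_2\leq e^{-(1+\beta/32)\lambda}$. Repeat this step indefinitely. The values of $\lambda$ grow geometrically, so the lengths add up to at most $N/\lambda$. The concatenated source is bounded, hence $\zeta$ is continuous in $L^2(\Omega)$ and vanishes at the limiting time.
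\end{proof}

\begin{thebibliography}{99}
\bibitem{BZ} N. Burq, M. Zworski, Geometric control in the presence of a black box, J. Amer. Math. Soc. 17 (2004), 443--471.
\bibitem{Ch} M. Chapouly, On the global null controllability of a Navier--Stokes system with Navier slip boundary conditions, J. Differential Equations 247 (2009), 2094--2123.
\bibitem{Co} J.-M. Coron, On the controllability of the 2-D incompressible Navier--Stokes equations with the Navier slip boundary conditions, ESAIM Control Optim. Calc. Var. 1 (1996), 35--75.
\bibitem{CF} J.-M. Coron, A. V. Fursikov, Global exact controllability of the 2D Navier--Stokes equations on a manifold without boundary, Russian J. Math. Phys. 4 (1996), 429--448.
\bibitem{CG} J.-M. Coron, S. Guerrero, Singular optimal control: a linear 1-D parabolic-hyperbolic example, Asymptot. Anal. 44 (2005), 237--257.
\bibitem{CMS} J.-M. Coron, F. Marbach, F. Sueur, Small-time global exact controllability of the Navier--Stokes equation with Navier slip-with-friction boundary conditions, J. Eur. Math. Soc. 22 (2020), 1625--1673.
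\bibitem{EBBM} F. Et-Tahri, J. A. B\'arcena-Petisco, I. Boutaayamou, L. Maniar, On uniform null controllability of transport-diffusion equations with vanishing viscosity limit, arXiv:2412.16660.
\bibitem{GG} O. Glass, S. Guerrero, On the uniform controllability of the Burgers equation, SIAM J. Control Optim. 46 (2007), 1211--1238.
\bibitem{GL} S. Guerrero, G. Lebeau, Singular optimal control for a transport-diffusion equation, Comm. Partial Differential Equations 32 (2007), 1813--1836.
\bibitem{HLZ} F. Huang, Z. Liu, Y. Zhuo, Global controllability of the Navier--Stokes equations with no-slip walls, arXiv:2612.21185.
\bibitem{LLWZ} J. Liao, Q. L\"u, Y. Wang, P. Zhang, Small time global controllability of Navier--Stokes equations, arXiv:2612.24492.
\bibitem{Li69} J.-L. Lions, Quelques m\'ethodes de r\'esolution des probl\`emes aux limites non lin\'eaires, Dunod, Paris, 1969.
\bibitem{Li97} J.-L. Lions, On the controllability of distributed systems, Proc. Natl. Acad. Sci. USA 94 (1997), 4828--4835.
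\bibitem{LZ} Y. Liu, C. Zhang, Unique continuation and observability estimates for 2-D Stokes equations with the Navier slip boundary condition, arXiv:1205.5950.
\bibitem{Ma} F. Marbach, Time-iteration methods for controllability, arXiv:2602.19272.
\bibitem{Mi} L. Miller, Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time, J. Differential Equations 204 (2004), 202--226.
\bibitem{Na} J. Nash, Continuity of solutions of parabolic and elliptic equations, Amer. J. Math. 80 (1958), 931--954.
\bibitem{PW} K. D. Phung, G. Wang, An observability estimate for parabolic equations from a measurable set in time and its applications, J. Eur. Math. Soc. 15 (2013), 681--703.
\bibitem{Yu} V. I. Yudovich, Non-stationary flows of an ideal incompressible fluid, Zh. Vychisl. Mat. Mat. Fiz. 3 (1963), 1032--1066.
\end{thebibliography}
\end{document}
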